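# Transporting causal effects when selection resembles the covariates: minimax estimation and calibration with guaranteed coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Miao, Zhao and Kang (2024) transport the result of a randomized advertising experiment to a state where it was not run. Since transportability is doubtful, they calibrate a sensitivity analysis by splitting the trial population into dissimilar parts. Like other benchmarking methods, theirs presumes that the divide between source and target resembles divides that can be observed. It comes with no coverage guarantee.

We show that this premise, stated as exchangeability, can replace transportability. Suppose that $m$ binary variables are recorded on $n$ units, and that trial membership is one of an unknown group of $k$ exchangeable variables among them. Selection may depend on the potential outcomes, and no model, smoothness or sparsity is assumed. We construct a confidence interval for the target effect that is valid in finite samples. Under positivity, its expected length is at most of order
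$$\sqrt{\log(em/k)/n}+\sigma/\sqrt{k}+e^{-\kappa k},$$
where $\sigma$ is the unknown standard deviation of the conditional treatment effect. No valid interval does better, apart from the logarithm and the value of $\kappa$. Uniformly consistent estimation is possible exactly when $k\to\infty$ and $\log(em/k)=o(n)$. When covariates are measured only in the source, consistency is impossible. If all the variables are exchangeable, knowing their marginal prevalences restores it.

## 1 Introduction

### 1.1 Motivation: what does calibration guarantee?

Aggarwal et al. (2023) randomized about two million voters in five U.S. states to a digital advertising campaign and found no average effect on turnout. Miao, Zhao and Kang (2024) asked whether this finding extends to Georgia. The usual analysis assumes transportability, meaning that potential outcomes are independent of trial membership given the measured covariates. Miao et al. allow this assumption to fail by an odds ratio. To choose plausible odds ratios, they split the source, for instance into rust belt and sun belt states, and transport the effect from one part to the other.

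As they stress, the resulting set is a reference scale and does not estimate the true violation. They also conclude from their analysis that small effects are hard to generalize at any sample size.

This leaves the investigator's main question open. Suppose that the source–target split really is like many other splits of the population. What can then be learned about the target effect?

One might hope that the transport error is exchangeable with the errors across splits, so that a rank argument applies. It is not, because the other splits are evaluated inside the source, whose representativeness is the point at issue. The splits may also be strongly dependent, and there may be more of them than units. We overcome these difficulties and determine the attainable precision.

### 1.2 Related work and our contributions

Benchmarking against observed covariates is developed by Altonji et al. (2005), Cinelli and Hazlett (2020) and, for generalization, Huang (2024). These methods compare unmeasured covariates with measured ones. We compare the selection indicator itself with measured covariates, and assume no symmetry between measured and unmeasured variables. Jeong and Rothenhäusler (2022) and Jin et al. (2024) use observed shifts to calibrate unobserved ones. Their theory is asymptotic and models the shift as many small random perturbations.

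The closest mathematical work is that of Chen, Valiant and Valiant (2020). They compute nearly optimal weighting estimators for worst-case outcomes when the sampled set has a known distribution. In our setting the covariates take the place of that distribution. Our weights borrow an idea from Cheng and Ge (2018), who reweight a pattern of observed matrix entries to make it spectrally close to the all-ones matrix. Neither paper gives confidence intervals that adapt to the outcomes.

To our knowledge, the following results are new.

(a) A convex program gives weights with mean squared error of order $1/n+\sigma^2\{1/k+\log(em/k)/n\}$. It needs neither $k$ nor $\sigma$ and fits no nuisance function (Section 3).

(b) A form of split calibration has finite-sample coverage, even without positivity. Under positivity its length adapts to $\sigma$ (Section 4). This is our main result.

(c) Lower bounds show that both procedures are rate optimal when $k\asymp m$, up to the constant in the exponent. They also give a necessary and sufficient condition for consistency (Section 5).

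(d) We determine the minimax error when covariates are measured only in the source, and show that marginal prevalences suffice for consistency (Section 6).

## 2 Transfer learning with exchangeable selection

### 2.1 Setup: Observed data

Let $(W_i,Y_i^{(0)},Y_i^{(1)})$, $i=1,\dots,n$, be i.i.d. draws from a law $P$ describing the pooled source and target populations. The potential outcomes lie in $[0,1]$. The vector $W_i\in\{0,1\}^m$ records $m$ splits of the population, which we call columns. We drop the index $i$ for a generic unit and assume $P(W_j=0)>0$ for all $j$.

One column, $J$, is trial membership: $S_i=W_{iJ}$. The others are binary covariates. We observe $J$ and the $n\times m$ matrix $\mathbf W$. The treatment $A_i$ and outcome $Y_i$ are observed only when $S_i=1$. Write $n_s=\sum_iS_i$ and $n_t=n-n_s$. Section 6 removes the covariates of the target units.

### 2.2 Setup: Causal estimands and notation

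Define
$$\tau(W)=E[Y^{(1)}-Y^{(0)}\mid W],\qquad \psi=E\,\tau(W),\qquad \theta_j=E[\tau(W)\mid W_j=0].$$
The target average treatment effect (TATE) is $\theta_J$. The function $\tau$ may depend on every column, including $S$. We let $\sigma\in[0,1]$ be any upper bound on the standard deviation of $\tau(W)$. No procedure below uses $\sigma$.

For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=\langle u,1\rangle$. Products and functions of vectors act entrywise. The level $\alpha\in(0,1/2)$ is fixed. The positive constants $C$ and $\kappa$ may change between lines and depend only on $\alpha$ and on the constants $\pi$ and $c$ below.

### 2.3 Causal identification

**Assumption 2.1 (Randomized trial).** The $A_i$ are i.i.d. Bernoulli$(\pi)$ with known $\pi\in(0,1)$, independent of the covariates and potential outcomes, and $Y_i=Y_i^{(A_i)}$.

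For the analysis we draw $A_i$ for every unit and set
$$Z_i=\Big(\frac{A_i}{\pi}-\frac{1-A_i}{1-\pi}\Big)\Big(Y_i-\frac12\Big),\qquad b=\frac1{2\min(\pi,1-\pi)}.$$
Then $|Z_i|\le b$ and $E[Z_i\mid W_i]=\tau(W_i)$. We see $Z_i$ only in the source.

**Assumption 2.2 (Positivity).** For a known $c\in(0,1/4]$ and some ordering of the columns,
$$e_j:=P(W_j=1\mid W_1,\dots,W_{j-1})\in[c,1-c]\quad\text{for all }j.$$

The ordering need not be known. The assumption follows from ordinary strict overlap of each column given the others.

**Assumption 2.3 ($k$-exchangeable selection).** The index $J$ is independent of the $n$ units and their treatments, and $\Pr(J=j)\le1/k$ for all $j$. Its law is unknown and may depend on $P$.

Probabilities and expectations below average over $J$ and the sample. The integer $k\le m$ acts as a sensitivity parameter, with $k=1$ imposing no restriction. We write
$$\lambda=\log(em/k).$$

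Guarantees under Assumption 2.3 have two readings.

* **Exchangeability.** Suppose that $P$ is random, with a law invariant under permutations of some $k$ columns that include $S$. Our procedures do not depend on column labels. Their risk for $S$ therefore equals their average risk over these columns, and our bounds apply. The investigator need not know which columns they are.
* **Fixed population.** For a fixed $P$, imagine running the trial in each of the $m$ subpopulations in turn. Each bound fails for at most $k-1$ of them, since otherwise we could take $J$ uniform on $k$ failures.

For example, let $H$ be any hidden variable, possibly containing the potential outcomes. Let the $W_j$ be independent Bernoulli$\{r_j(H)\}$ given $H$, with $r_j\in[c,1-c]$. The first reading applies if the response curve of $S$ is exchangeable with $k-1$ of the other curves.

The assumptions do not imply transportability, even approximately. For $m\ge2$, let $\chi(x)=(-1)^{\sum_jx_j}$, $P(W=x)=2^{-m}\{1+\chi(x)/3\}$ and $Y^{(1)}-Y^{(0)}=\chi(W)$. This population is symmetric in its columns and satisfies positivity. The TATE is $1/3$. The transport formula that adjusts for all other columns returns $-1/3$, because changing $S$ reverses $\chi$.

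The TATE is nevertheless nearly identified.

**Proposition 2.4 (Approximate identification).** Let $\psi_j=E[W_jZ/e_j]$. Under Assumptions 2.1–2.3, $E(\psi_J-\psi)^2\le\sigma^2/(ck)$.

Since $\theta_j=(\psi-E[W_jZ])/P(W_j=0)$, the observed data law and the ordering determine the TATE to order $\sigma/\sqrt k$. This does not yet give an estimator. Both $e_j$ and $\tau$ are arbitrary functions on up to $2^m$ points, which is the curse of dimensionality studied by Robins and Ritov (1997).

## 3 Estimation

We choose weights for all $m$ possible trials at once. Consider matrices $w\in\mathbb R^{n\times m}$, with columns $w_j$, such that
$$W_{ij}\le w_{ij}\le W_{ij}/c.\tag{1}$$
For $1\le r\le m$, define
$$\Delta_r(w)^2=\max_{|B|=r}\ \sup_{\|u\|\le1}\ \frac1r\sum_{j\in B}\langle w_j-1,u\rangle^2,\qquad \varepsilon_r^2=\frac1r+\frac{\log(em/r)}n.$$
A small $\Delta_r$ means that no outcome vector is badly balanced, on average, in any $r$ of the trials.

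Let $\hat w$ minimize the convex function $\max_r\Delta_r(w)/\varepsilon_r$ subject to (1). Among minimizers, take the one of least Frobenius norm. Thus $\hat w$ depends on $\mathbf W$ but not on $J$ or the outcomes.

The map
$$F(z)=\frac{nz-\sum_iS_iZ_i}{n_t}$$
is observed, and $F(\bar Z)$ is the mean of $Z$ over the target units. Let $\hat\theta$ be $F(\langle\hat w_J,Z\rangle/\langle\hat w_J,1\rangle)$, truncated to $[-1,1]$. Set $\hat\theta=0$ if $n_sn_t=0$.

**Theorem 3.1 (Risk of the weighting estimator).** Under Assumptions 2.1–2.3, for all $n$, $m$ and $k$,
$$E(\hat\theta-\theta_J)^2\le C\Big\{\frac1n+\sigma^2\Big(\frac1k+\frac\lambda n\Big)\Big\}.$$

The unknown propensities $e_j$ enter the proof only to show that the program has a good feasible point. Any other good point serves equally well, so they never have to be estimated.

## 4 Calibrating with splits of the source

### 4.1 Calibration procedure

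Theorem 3.1 cannot be inverted into an adaptive interval, because $\sigma$ is unknown and depends on effects in the target. We use the splits to calibrate the error directly. Put $\ell=1+\lfloor\alpha k/4\rfloor$ and choose one of two links:
$$g_{\rm inv}(h)=\frac1{\max(h,c/2)},\qquad g_{\rm lin}(h)=2-h.$$

**Step 1 (Recalibrated weights).** For each set $G$ of $\ell$ columns and each $j\in G$, let
$$h_G=\frac1\ell\sum_{j'\in G}\hat w_{j'},\qquad v_{G,j}=\hat w_j\,g(h_G),\qquad d(G)=\langle|1-h_Gg(h_G)|,1\rangle.$$
Take $D=\max_Gd(G)$ for the inverse link and $D=(k/\ell)\Delta_k(\hat w)^2$ for the linear link.

**Step 2 (Range over the splits).** Define
$$L_j=\min_{G\ni j}\frac{\langle v_{G,j},Z\rangle-2bD}{\langle v_{G,j},1\rangle},\qquad U_j=\max_{G\ni j}\frac{\langle v_{G,j},Z\rangle+2bD}{\langle v_{G,j},1\rangle}.$$
If some denominator is not positive, set $L_j=-\infty$ and $U_j=\infty$. The vector $v_{G,J}$ vanishes outside the source, so $L_J$ and $U_J$ are observed.

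**Step 3 (Interval for the TATE).** With $\rho=b\sqrt{2\log(4/\alpha)/n_t}$, report
$$\mathrm{CI}=[F(L_J)-\rho,\ F(U_J)+\rho]\cap[-1,1].$$
Report $[-1,1]$ if $n_t=0$.

**Theorem 4.1 (Coverage and length of the calibrated interval).** The following hold for all $n$, $m$ and $k$.

(i) [Coverage] Under Assumptions 2.1 and 2.3, with either link, $\Pr(\theta_J\in\mathrm{CI})\ge1-\alpha$.

(ii) [Length] If Assumption 2.2 also holds, the inverse link gives
$$E|\mathrm{CI}|\le C\Big(\sqrt{\frac\lambda n}+\frac\sigma{\sqrt k}+e^{-\kappa k}\Big).$$
The linear link gives the same bound with $1/k$ in place of $e^{-\kappa k}$.

**Remark 4.2 (Computation).** The general procedure searches over sets of columns. For a polynomial-time version, minimize $\Delta_m(w)$ alone, which is a semidefinite program. Then use the linear link with $D=(m/\ell)\Delta_m(\hat w)^2$. Step 2 reduces to sorting and bisection by (2) below. Since $\Delta_k^2\le(m/k)\Delta_m^2$, the proofs of Theorems 3.1 and 4.1 apply with $m/k$ in place of $\lambda$. This costs only a constant when $k\asymp m$.

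### 4.2 Rationale behind the calibration procedure

Averaged over $j\in G$, the weights $v_{G,j}$ equal $h_Gg(h_G)$, which is nearly uniform. The $\ell$ trials in $G$ therefore cannot all substantially overestimate the pooled effect. Each trial tries every $G$ that contains it, including any set of trials that might err together. So fewer than $\ell$ trials can err on each side.

The linear link shows the connection with the splitting idea of Miao et al. For any number $z$,
$$\langle v_{G,J},Z-z\rangle=\langle\hat w_J,Z-z\rangle-\frac1\ell\sum_{j\in G}\langle\hat w_J(\hat w_j-1),Z-z\rangle.\tag{2}$$
Each summand is the error made, within the reweighted source, by transporting from the units with $W_j=1$ to the whole source. The procedure corrects the estimate by an average of the most extreme such errors.

The weights $\hat w_j/h_G$ are the balance heuristic of Veach and Guibas (1995). Counting the indices at which a procedure would fail is the device behind conformal prediction and the jackknife+ (Vovk et al., 2005; Barber et al., 2021).

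## 5 Optimality

### 5.1 Lower bounds

Let $\mathcal P(k,\sigma)$ consist of the populations and laws of $J$ that satisfy Assumptions 2.1–2.3 and $\operatorname{Var}\tau(W)\le\sigma^2$. Call an interval *honest* if its coverage is at least $1-\alpha$ throughout $\mathcal P(k,1)$.

**Theorem 5.1 (Minimax lower bounds).** For all $n$, $k\le m$ and $\sigma\in[0,1]$, the following hold even with binary outcomes.

(i) Every estimator $\tilde\theta$ satisfies
$$\sup_{\mathcal P(k,\sigma)}E(\tilde\theta-\theta_J)^2\ge\frac1C\Big\{\frac1n+\frac{\sigma^2}k+\sigma^2\min\Big(1,\frac\lambda n\Big)^2\Big\}.$$

(ii) Every honest interval $I$ satisfies
$$\sup_{\mathcal P(k,\sigma)}E|I|\ge\frac1C\Big(\frac1{\sqrt n}+\frac\sigma{\sqrt k}+2^{-k}\Big).$$

Together with Theorem 3.1, this shows that the minimax risk is of order $1/n+\sigma^2/k$ whenever $k\asymp m$ or $k\lambda\le n$. For fixed $\sigma>0$, a uniformly consistent estimator exists if and only if $k\to\infty$ and $\lambda/n\to0$.

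### 5.2 Key takeaway: heterogeneity governs sensitivity

Under Assumption 2.3, an effect must be compared with $\sigma/\sqrt k$, apart from sampling error and an exponentially small term. A small effect with proportionally small heterogeneity is then about as robust as a large one.

In particular, suppose that the effect is constant, as it is for an ineffective advertisement. If $k\asymp m$ and $k\ge C\log n$, the interval has length of order $n^{-1/2}$, the same order as for a trial run in the target. It achieves this without assuming that the effect is constant, and it remains valid when the effect is not.

## 6 Mismatched covariates

In the application of Miao et al., several covariates are missing from the target data. We treat the extreme case, in which only $J$, $n_t$ and the source records are observed.

**Theorem 6.1 (Covariates in the source only).** With these data, for all $n$ and $k\le m$:

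(i) The minimax mean squared error over $\mathcal P(k,\sigma)$ is of order $1/n+\sigma^2$.

(ii) There is an honest interval with expected length at most $C(\sqrt{\lambda/n}+\sigma+e^{-\kappa k})$ on every $\mathcal P(k,\sigma)$. Every honest interval has worst-case expected length at least $C^{-1}(n^{-1/2}+\sigma+2^{-k})$ on that class.

A constant effect can thus still be transported, but a heterogeneous effect cannot, however many splits there are.

Now suppose that we also know the pooled prevalences $p_j=P(W_j=1)$, for example from census tables. Let $x_1,x_2,\dots$ be the source rows of $\mathbf W$ and put
$$\omega_j(x)=\frac{x_j}{p_j},\qquad R=1+\Big\lfloor\min\Big\{\frac{cn}4,\frac{\log m}{2\log(1/c)}\Big\}\Big\rfloor,$$
where $x_j$ in the definition of $\omega_j$ is the $j$th entry of its argument. For $0\le r<R$, define a probability vector $\nu^{(r)}$ and functions $h_r$ and $\tilde w$ by
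$$\nu_j^{(r)}\propto\prod_{i\le r}\omega_j(x_i),\qquad h_r=\sum_j\nu_j^{(r)}\omega_j,\qquad \tilde w=\frac1R\sum_{r=0}^{R-1}g_{\rm inv}(h_r).$$
The first $R-1$ source units serve as anchors that pick out splits similar to the source. Let $\tilde\psi$ be the mean of $Z$ over the remaining source units, with weights proportional to $\tilde w(x_i)$. Let $\tilde\theta$ be $F(\tilde\psi)$ truncated to $[-1,1]$, or zero if $n_s<R$ or $n_t=0$.

**Theorem 6.2 (Marginal prevalences restore consistency).** Under Assumptions 2.1–2.3 with $k=m\ge2$,
$$E(\tilde\theta-\theta_J)^2\le C\Big(\frac1n+\frac{\sigma^2}{\log m}\Big).$$

The vector $\nu^{(r)}$ is the "size principle" posterior of Tenenbaum and Griffiths (2001). Conditioning on a few random coordinates to weaken dependence is also a known idea (Montanari, 2008).

## 7 Discussion and future work

The premise behind split calibration supports finite-sample inference, and with many comparable splits it determines the target effect. The proofs use only that $Z$ is bounded and is seen when $S=1$. They therefore also cover the mean of a bounded outcome under nonignorable nonresponse.

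Assumption 2.3 is substantive and cannot be verified from the data. It fails if trial membership is related to the effect in a way that no group of covariates is. Coverage is an average over the exchangeable columns and is not conditional on $J$. The two partitions used by Miao et al. are far too few for a short interval, our constants are not optimized, and we make no empirical claim about Georgia.

Three questions remain open. The first is the exact dependence on $\lambda$ when $m/k$ is large. The second is whether the term $e^{-\kappa k}$ in Theorem 4.1 can be attained in polynomial time. The third is the optimal rate with prevalences alone, where our results place the heterogeneity term between $\sigma^2/m$ and $\sigma^2/\log m$.

# Supplementary Materials

Section A collects notation and tools. Sections B–E prove the results on estimation, calibration, optimality and mismatched covariates, in that order.

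## A Notation and Standard Tools

Order the columns as in Assumption 2.2. Write $t_i=\tau(W_i)$, $\xi=Z-t$ and $\sigma_n=\|t-\bar t\|$. Then $\sigma_n\le1$ and $E\sigma_n^2\le\sigma^2$. Given $(\mathbf W,J)$, the $\xi_i$ are independent, centered and bounded by $2b$.

Assumption 2.3 implies that, for any numbers $a_j$, the mean $Ea_J$ is at most the average of the $k$ largest $a_j$.

Let $\mathcal E=\{\min(n_s,n_t)\ge cn/2\}$. Under positivity, Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2e^{-c^2n/2}$. On $\mathcal E$, the slope of $F$ is at most $2/c$.

Given $J$ and $(S_i)_{i\le n}$, the target values of $Z$ are i.i.d. with mean $\theta_J$. Their average is $F(\bar Z)$. Hence, under positivity, if an estimator $\theta'\in[-1,1]$ equals the truncation of $F(\psi')$ on $\mathcal E$, then
$$E(\theta'-\theta_J)^2\le C\,E[(\psi'-\bar Z)^2\mathbf 1_{\mathcal E}]+C/n.\tag{A.1}$$

We use the following facts, in which the $\epsilon_i$ are independent random signs.

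* **Azuma's inequality.** Martingale differences with $|d_i|\le a_i$ satisfy $\Pr(\sum_i d_i\ge x)\le\exp\{-x^2/(2\sum_i a_i^2)\}$ for $x>0$.
* **Nets** (Vershynin, 2018, Sections 4.2 and 4.4). The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. For a matrix $X$, $\|X\|_{\rm op}\le2\max u^\top Xv$, with $u$ and $v$ ranging over such nets.
* **Symmetrization** (Ledoux and Talagrand, 1991, Section 6.1). For independent processes $f_i(G)$, $E\max_G|\sum_i\{f_i(G)-Ef_i(G)\}|\le2E\max_G|\sum_i\epsilon_if_i(G)|$.
* **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If the $\varphi_i$ are $K$-Lipschitz and vanish at zero, then $E\sup_{a\in T}|\sum_i\epsilon_i\varphi_i(a_i)|\le2K\,E\sup_{a\in T}|\sum_i\epsilon_ia_i|$ for bounded $T\subset\mathbb R^n$.

The next lemma shows that searching over all $\binom m\ell$ sets costs only a factor $\sqrt\lambda$.

**Lemma A.1.** Fix $a_1,\dots,a_m\in[0,1/c]^n$ and let $a_G=\ell^{-1}\sum_{j\in G}a_j$. Suppose each $\varphi_i$ is $K$-Lipschitz with $|\varphi_i(0)|\le K$. Then
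$$E\max_{|G|=\ell}\Big|\frac1n\sum_i\epsilon_i\varphi_i(a_{G,i})\Big|\le CK\sqrt{\lambda/n}.$$

*Proof.* Subtract $\varphi_i(0)$ and apply contraction. The left side is at most $K/\sqrt n+2K\,EQ$, where $Q=\max_G|\langle\epsilon,a_G\rangle|$. For $\beta>0$, convexity gives
$$e^{\beta Q}\le\frac1\ell\sum_{j=1}^me^{\beta|\langle\epsilon,a_j\rangle|}.$$
Each summand has mean at most $2e^{\beta^2/(2c^2n)}$. Jensen's inequality and optimization over $\beta$ yield $EQ\le c^{-1}\sqrt{2\log(2m/\ell)/n}$. Since $\ell>\alpha k/4$, we have $\log(2m/\ell)\le C\lambda$. $\square$

## B Proofs for Identification and Estimation

### B.1 Proof of Proposition 2.4

The variables $X_j=W_j/e_j-1$ are martingale differences in $j$. They are therefore centered and orthogonal, and $EX_j^2\le1/c$. Also $\psi_j-\psi=E[X_j\{\tau(W)-\psi\}]$. Bessel's inequality gives $\sum_j(\psi_j-\psi)^2\le\sigma^2/c$. Now use $\Pr(J=j)\le1/k$. $\square$

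### B.2 The program has a good solution

**Lemma B.1.** Under Assumption 2.2, with probability at least $1-e^{-n}$,
$$\Delta_r(\hat w)^2\le40c^{-2}\varepsilon_r^2\quad\text{for all }r\le m.$$

*Proof.* The matrix $w^*_{ij}=W_{ij}/e_j(W_{i1},\dots,W_{i,j-1})$ satisfies (1). By the definition of $\hat w$, it suffices to prove the bounds for $w^*$.

The entries of $X=w^*-1$, read row by row, are martingale differences bounded by $1/c$. Let $X_B$ be the submatrix with columns in $B$. Then
$$\Delta_r(w^*)^2=\max_{|B|=r}\|X_B\|_{\rm op}^2/(nr).$$
For Euclidean unit vectors $u,v$, Azuma's inequality gives $\Pr(u^\top X_Bv>x)\le e^{-c^2x^2/2}$. Take $x^2=10c^{-2}\{n+r\log(em/r)\}$. A union bound over both nets and all $B$ gives
$$\Pr\Big(\max_{|B|=r}\|X_B\|_{\rm op}>2x\Big)\le9^{n+r}(em/r)^re^{-5n-5r\log(em/r)}\le e^{-n-r}.$$
Since $4x^2/(nr)=40c^{-2}\varepsilon_r^2$, summing over $r\ge1$ completes the proof. $\square$

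Write $\Delta=\Delta_k(\hat w)$. Constraint (1) always gives $\Delta\le1/c$. Lemma B.1 thus implies
$$E\Delta^2\le C\varepsilon_k^2,\qquad E[\Delta^2\sigma_n^2]\le C(\sigma^2\varepsilon_k^2+e^{-n}).\tag{B.1}$$
Both $\hat w$ and $t$ are functions of $\mathbf W$, which is independent of $J$. By the definition of $\Delta$,
$$E[\langle\hat w_J-1,t-\bar t\rangle^2\mid\mathbf W]\le\Delta^2\sigma_n^2.\tag{B.2}$$

### B.3 Proof of Theorem 3.1

On $\mathcal E$ we have $\langle\hat w_J,1\rangle\ge c/2$ and
$$\frac{\langle\hat w_J,Z\rangle}{\langle\hat w_J,1\rangle}-\bar Z=\frac{\langle\hat w_J-1,t-\bar t\rangle+\langle\hat w_J,\xi-\bar\xi\rangle}{\langle\hat w_J,1\rangle}.$$
By (B.1) and (B.2), the first term in the numerator has second moment at most $C(\sigma^2\varepsilon_k^2+e^{-n})$. Given $(\mathbf W,J)$, the second is an average of independent, centered, bounded variables. Its second moment is at most $C/n$. Apply (A.1). $\square$

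## C Proofs for the Calibration Procedure

We have $\ell\le k$ and $k/\ell\le4/\alpha$. Every $G$ of size $\ell$ lies in a set of size $k$, so Cauchy–Schwarz gives
$$\|h_G-1\|=\sup_{\|u\|\le1}\frac1\ell\sum_{j\in G}\langle\hat w_j-1,u\rangle\le\sqrt{k/\ell}\,\Delta.\tag{C.1}$$
For the linear link, $d(G)=\|h_G-1\|^2$. Hence $D\ge\max_Gd(G)$ for both links.

### C.1 Proof of Theorem 4.1(i)

**Lemma C.1.** Fix any weight matrix, any $Z\in[-b,b]^n$ and any $D\ge\max_Gd(G)$. At most $\ell-1$ columns have $L_j>\bar Z$, and at most $\ell-1$ have $U_j<\bar Z$.

*Proof.* Suppose that $G$ consists of $\ell$ columns with $L_j>\bar Z$. For each $j\in G$, the denominators defining $L_j$ are positive, and $G$ is one of the sets in the minimum. Hence $\langle v_{G,j},Z-\bar Z\rangle>2bD$. Averaging over $j\in G$ gives
$$2bD<\langle h_Gg(h_G),Z-\bar Z\rangle=\langle h_Gg(h_G)-1,Z-\bar Z\rangle\le2b\,d(G),$$
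a contradiction. For $U_j$, replace $Z$ by $-Z$. $\square$

Condition on $(\mathbf W,Z)$. This fixes all the $L_j$ and $U_j$ and leaves the law of $J$ unchanged. Therefore
$$\Pr(\bar Z\notin[L_J,U_J])\le2(\ell-1)/k\le\alpha/2.$$
Given $J$ and $(S_i)_{i\le n}$ with $n_t>0$, Hoeffding's inequality bounds the probability of $|F(\bar Z)-\theta_J|>\rho$ by $\alpha/2$. Since $F$ is increasing, a union bound finishes the proof. $\square$

### C.2 Proof of Theorem 4.1(ii)

We may assume $\lambda\le n$, because $|\mathrm{CI}|\le2$. Put
$$M=\max_{G\ni J}|\langle v_{G,J},Z-\bar Z\rangle|,\qquad \mu=\min_{G\ni J}\langle v_{G,J},1\rangle.$$
If $\mu>0$, then $U_J-L_J\le2(M+2bD)/\mu$. On $\mathcal E\cap\{\mu>0\}$ it follows that
$$|\mathrm{CI}|\le C(M+D)/\mu+C/\sqrt n.\tag{C.2}$$

*Bounding $M$.* Both links are Lipschitz, are bounded on $[0,1/c]$, and satisfy $g(1)=1$. Condition on $(\mathbf W,J)$ and symmetrize. Then condition on $\xi$ and apply Lemma A.1 with $a_j=\hat w_j$ and $\varphi_i=\xi_i\hat w_{iJ}g$. Together with $E|\bar\xi|\le C/\sqrt n$, this gives
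$$E\max_{G\ni J}|\langle v_{G,J},\xi-\bar\xi\rangle|\le C\sqrt{\lambda/n}.\tag{C.3}$$
Next,
$$\langle v_{G,J},t-\bar t\rangle=\langle\hat w_J-1,t-\bar t\rangle+\langle\hat w_J\{g(h_G)-1\},t-\bar t\rangle.$$
By (C.1), the last term is at most $C\Delta\sigma_n$ in absolute value, uniformly in $G$. Equations (B.1), (B.2) and (C.3) now give
$$EM\le C(\sqrt{\lambda/n}+\sigma/\sqrt k).\tag{C.4}$$

*Inverse link.* Here $g\ge c$ on $[0,1/c]$, so $\mu\ge c^2/2$ on $\mathcal E$. Let $\bar W_G$ be the average of the columns of $\mathbf W$ in $G$, and let $\varphi(x)=\min\{1,(3-4x/c)_+\}$. This function equals one for $x\le c/2$ and zero for $x\ge3c/4$.

We have $|1-hg(h)|\le\mathbf 1\{h<c/2\}$, and (1) gives $h_G\ge\bar W_G$. Thus $d(G)\le\langle\varphi(\bar W_G),1\rangle$. For a single unit, positivity and Azuma's inequality give
$$E\varphi(\bar W_{G,i})\le\Pr\Big\{\sum_{j\in G}(W_j-e_j)\le-c\ell/4\Big\}\le e^{-c^2\ell/32}.$$
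Symmetrize over the independent rows and apply Lemma A.1 to the columns of $\mathbf W$. We obtain
$$E\max_Gd(G)\le e^{-\kappa k}+C\sqrt{\lambda/n}.\tag{C.5}$$
Combine (C.2), (C.4), (C.5) and the bound on $\Pr(\mathcal E^c)$.

*Linear link.* On $\mathcal E$, (C.1) gives $\mu\ge c/2-\sqrt D/c$. If $D\le c^4/16$, then $\mu\ge c/4$ and (C.2) applies. Otherwise $|\mathrm{CI}|\le2\le CD$. Finally, (B.1) gives $ED\le C(1/k+\lambda/n)$. $\square$

## D Proof of Theorem 5.1

Given an effect $\tau$, we draw $Y^{(1)}$ and $Y^{(0)}$ independently as Bernoulli$\{(1\pm\tau)/2\}$. Put $\eta=(1-2\alpha)/2$. It suffices to prove each term of the lower bounds separately. In Sections D.1–D.3, all columns are independent fair coins and $J$ is uniform on $\{1,\dots,k\}$.

### D.1 Sampling error

Compare $\tau\equiv0$ with $\tau\equiv\eta/\sqrt n$. Both have zero heterogeneity. The Kullback–Leibler divergence of the second data law from the first is at most $\eta^2$, so their total variation distance is at most $\eta$. Le Cam's two-point bound gives mean squared error at least $1/(Cn)$.

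Under $\tau\equiv0$, an honest interval contains both values with probability at least $1-2\alpha-\eta=\eta$. Its expected length is thus at least $\eta^2/\sqrt n$.

### D.2 Units that no trial reaches

Compare $\tau\equiv0$ with $\tau(W)=\mathbf 1\{W_1=\dots=W_k=0\}$. The observed data have the same law, and the TATEs are $0$ and $2^{1-k}$. Under $\tau\equiv0$, an honest interval therefore has expected length at least $(1-2\alpha)2^{1-k}$.

### D.3 Heterogeneity

Let $\delta=k^{-1/2}$. Draw a uniform angle $\phi$ and independent signs $a_1,\dots,a_k$, all independently of $J$, and set
$$\tau(W)=\sigma\sin\Big\{\phi+\delta\sum_{j\le k}a_j(2W_j-1)\Big\}.$$
Every such population lies in $\mathcal P(k,\sigma)$, and
$$\theta_J=\sigma\cos^{k-1}(\delta)\sin(\phi-\delta a_J).$$

Form a second population by replacing $(\phi,a_J)$ with $(\phi+2\delta a_J,-a_J)$. Given $J$, this map preserves the prior. It also leaves $\tau$ unchanged on $\{W_J=1\}$. The two experiments can therefore be coupled to produce identical data. Their TATEs satisfy
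$$|\theta_J-\theta_J'|=2\sigma\cos^{k-1}(\delta)\sin(2\delta)\,|\cos\phi^*|\ge0.9\,\sigma\delta\,|\cos\phi^*|,$$
where $\phi^*=\phi+\delta a_J$ is uniform. Here we used $\cos^{k-1}\delta\ge1/2$ and $\sin2\delta\ge0.9\delta$.

Every estimator has Bayes risk at least $E(\theta_J-\theta_J')^2/4\ge\sigma^2/(10k)$. An honest interval contains both TATEs with probability at least $2\eta$, while $\Pr(|\cos\phi^*|<\eta)\le\eta$. Its expected length under the prior is thus at least $0.9\eta^2\sigma/\sqrt k$.

### D.4 Not knowing which columns are exchangeable

Let $N=\lfloor m/(64k)\rfloor$. If $N<32$, then $\lambda\le C$ and the last term of part (i) follows from Section D.1. Otherwise put
$$\gamma=\min\Big\{\frac14,\frac{\log(N/16)}{6n}\Big\}\ge\frac1C\min\Big(1,\frac\lambda n\Big).$$

Give each unit independent hidden variables $H^1,\dots,H^N\sim$ Bernoulli$(2\gamma)$. Give each column a label in $\{0,\dots,N\}$. The columns are independent given the hidden variables. A column with label $0$ is a fair coin. A column with label $a\ge1$ has success probability
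$$\frac14\ \text{ if }H^a=1,\qquad \frac{1-\gamma}{2(1-2\gamma)}\ \text{ if }H^a=0.$$
All these probabilities lie in $[1/4,3/4]$, so positivity holds.

Draw $J$ uniformly from all columns, and label the other columns independently and uniformly. Consider two priors.

* Under the first, $J$ has label $0$ and the effect is the constant $\sigma\gamma$. Then $\theta_J=\sigma\gamma$.
* Under the second, $J$ has a uniform label $a^*\in\{1,\dots,N\}$ and the effect is $\sigma H^{a^*}$. Then $P(S=1)=1/2$, $P(H^{a^*}=1\mid S=1)=\gamma$ and $\theta_J=3\sigma\gamma$.

Given all labels and the label of $J$, the index $J$ is uniform on the columns sharing its label. The number of these other than $J$ is binomial with mean at least $32k$. By Chebyshev's inequality, each prior puts mass at least $7/8$ on $\mathcal P(k,\sigma)$.

Let $O_i=(S_i,S_iA_i,S_iY_i)$. Its marginal law is the same under both priors. Given $(O_i)_{i\le n}$ and the hidden variables, the rest of the data also has the same law under both. So it suffices to compare the joint laws of $(O_i)_{i\le n}$ and the hidden variables.

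Under the first prior these are independent. The likelihood ratio of the second to the first is
$$\frac1N\sum_{a=1}^N\prod_{i=1}^n\Lambda(H_i^a,O_i),\qquad \Lambda(h,o)=\frac{\Pr_2(O=o\mid H^{a^*}=h)}{\Pr_1(O=o)}.$$
Under the first prior and given $(O_i)_{i\le n}$, the $N$ products are independent with mean one.

When $S=0$, we have $\Lambda(1,o)=3/2$ and $\Lambda(0,o)=(1-3\gamma)/(1-2\gamma)$. When $S=1$,
$$\Lambda(1,o)=\frac{1\pm\sigma}{2(1\pm\sigma\gamma)},\qquad \Lambda(0,o)=\frac{1-\gamma}{(1-2\gamma)(1\pm\sigma\gamma)}.$$
Thus $|\Lambda(1,o)-1|\le1$ and $|\Lambda(0,o)-1|\le4\gamma$. It follows that $E_1\Lambda^2\le1+2\gamma+16\gamma^2\le1+6\gamma$. The chi-squared divergence is at most $e^{6\gamma n}/N\le1/16$, and the total variation distance is at most $1/8$.

Under one of the priors, any estimator therefore errs by at least $\sigma\gamma$ with probability at least $7/16$. After discarding the prior mass outside $\mathcal P(k,\sigma)$, its worst-case risk is at least $(5/16)\sigma^2\gamma^2$. $\square$

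## E Proofs for Mismatched Covariates

### E.1 Proof of Theorem 6.1

*Upper bounds.* Cauchy–Schwarz gives $|E[\tau(W)\mid W_j=a]-\psi|\le\sigma/\sqrt c$ for $a=0,1$. The source mean of $Z$, set to zero if $n_s=0$, therefore has risk at most $C(1/n+\sigma^2)$.

For the interval, run Section 4.1 with $\alpha/2$ in place of $\alpha$, with the inverse link, and with $\mathbf W$ in place of $\hat w$. The vectors $v_{G,J}$ then depend only on source rows. The bounds (C.3) and (C.5) still hold, since they require only that the weights are functions of $\mathbf W$ satisfying (1).

Take $D$ to be $2/\alpha$ times the right side of (C.5). By Markov's inequality, the hypothesis of Lemma C.1 fails with probability at most $\alpha/2$. The argument of Section C.1 then gives coverage $1-\alpha$. The length bound follows from (C.2), (C.3) and $|\langle v_{G,J},t-\bar t\rangle|\le C\sigma_n$.

*Lower bounds.* In view of Theorem 5.1, only the terms in $\sigma$ remain. Let $J$ be uniform on all columns, let $H\sim$ Bernoulli$(q)$, and let the effect be $\sigma H$. Given $H$, let the $W_j$ be independent Bernoulli$(r_{jH})$. Draw all $r_{j0},r_{j1}$ independently and uniformly from $[1/4,3/4]$. Every resulting population lies in $\mathcal P(k,\sigma)$.

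The law of the observed data depends on $(q,r_{J0},r_{J1})$ only through $u_0=(1-q)r_{J0}$ and $u_1=qr_{J1}$. However,
$$\theta_J=\sigma\,\frac{q-u_1}{1-u_0-u_1}.$$
The pair $(u_0,u_1)$ is uniform on a rectangle that varies continuously with $q$. Choose $\delta>0$, depending only on $\alpha$, such that its laws at $q=1/2$ and $q=1/2+\delta$ are within $\eta=(1-2\alpha)/2$ in total variation.

We can then couple the two experiments so that, with probability at least $1-\eta$, the data coincide and the TATEs differ by at least $\sigma\delta$. The worst-case risk is at least $(1-\eta)\sigma^2\delta^2/4$. An honest interval has worst-case expected length at least $(1-2\alpha-\eta)\sigma\delta=\eta\sigma\delta$. $\square$

### E.2 Proof of Theorem 6.2

Write $g=g_{\rm inv}$ and $f=\tau-\psi$. Then $\int f\,dP=0$ and $\int f^2dP\le\sigma^2$. Since $0\le h_r\le1/c$, both $g(h_r)$ and $\tilde w$ take values in $[c,2/c]$.

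Given $J$, realize the source units as the first $n_s$ terms of an infinite i.i.d. sequence that is independent of $n_s$. Its rows $x_i$ have density $\omega_J$ with respect to the law of $W$. On $\mathcal E$, at least $cn/4$ source units are not anchors. Conditioning on $J$, $n_s$ and the anchors gives
$$E[(\tilde\psi-\psi)^2\mathbf 1_{\mathcal E}]\le C(E\beta^2+1/n),\qquad \beta=\int\omega_J\,\tilde w\,f\,dP.\tag{E.1}$$

To bound $\beta$, define for $0\le r<R$
$$\zeta_r=g\{h_r(x_{r+1})\}f(x_{r+1}),\qquad \beta_r=\int\omega_J\,g(h_r)f\,dP,\qquad \gamma_r=\int h_r\,g(h_r)f\,dP.$$
We have $E\zeta_r^2\le C\sigma^2$ and $\beta_r=E[\zeta_r\mid J,x_1,\dots,x_r]$. Since $k=m$, the index $J$ is uniform, and $\nu^{(r)}$ is its conditional law given $x_1,\dots,x_r$. Hence $\gamma_r=E[\zeta_r\mid x_1,\dots,x_r]$.

Thus $\zeta_r-\beta_r$ and $\zeta_r-\gamma_r$ are both martingale difference sequences, each for its own filtration. As $\beta$ is the average of the $\beta_r$,
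$$E\Big(\beta-\frac1R\sum_r\gamma_r\Big)^2\le\frac{C\sigma^2}R.\tag{E.2}$$

It remains to bound $\gamma_r=\int\{h_rg(h_r)-1\}f\,dP$. Fix the anchors. Cauchy–Schwarz gives $\gamma_r^2\le\sigma^2P\{h_r(W)<c/2\}$. By positivity,
$$h_r(W)\ge\sum_j\nu_j^{(r)}W_j\ge c+\sum_j\nu_j^{(r)}(W_j-e_j).$$
The variables $W_j-e_j$ are centered and orthogonal, with variance at most $1/4$. Chebyshev's inequality gives
$$\gamma_r^2\le\frac{\sigma^2}{c^2}\sum_j(\nu_j^{(r)})^2\le\frac{\sigma^2}{c^2}\max_j\nu_j^{(r)}.$$

Let $T_r=\sum_j\prod_{i\le r}\omega_j(x_i)$. Then $\max_j\nu_j^{(r)}\le c^{-r}/T_r$. The marginal density of $(x_1,\dots,x_r)$ with respect to $P^{\otimes r}$ is $T_r/m$. By the choice of $R$,
$$E\max_j\nu_j^{(r)}\le c^{-r}/m\le m^{-1/2}\le C/R.$$

Together with (E.2), this gives $E\beta^2\le C\sigma^2/R$. Finally, $1/R\le C(1/n+1/\log m)$ and $E(\bar Z-\psi)^2\le b^2/n$. The theorem follows from (E.1) and (A.1). $\square$
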